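# Which Traces Pay for the Model? A Sharp PAC Trade-off Between Profiling and Attack Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profiled side-channel analysis (SCA) spends traces twice, first to learn a leakage model and then to rank keys. Nouraniboosjin and Ganji gave a Probably Approximately Correct (PAC) guarantee covering both budgets. It is a sufficient condition only, and its profiling cost grows as the inverse fourth power of the leakage. We replace it with a guarantee that is minimax optimal, including its leading constants. Suppose that a predictor class has complexity $D$ and extracts $I$ nats per trace about each pair of keys. With $N_p$ profiling and $N_a$ attack traces, recovery with confidence $1-\delta$ can be guaranteed, to first order, exactly when

$$\frac{\log(1/\delta)}{m}+\frac{D}{N_p+N_a-m}\le I\qquad\text{for some }0<m\le\min\{N_p,N_a\}.$$

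The two kinds of traces are therefore interchangeable, and the profiling budget need not grow with the model. The upper bound is explicit at finite sample sizes. It holds for every leakage distribution and allows misspecified models and distribution shift. The lower bound matches it for weak leakage, large classes, and high confidence. The optimal attack takes exponential time. We also give an efficient ranking rule for any trained predictor, with the best possible tolerance to excess log loss.

**Keywords:** Side-Channel Analysis · PAC Learning · Profiled Attacks · Key Rank · Hypercontractivity.

## 1 Introduction

A profiled adversary holds $N_p$ traces with known keys and $N_a$ traces with an unknown key. An evaluator would like to know which pairs $(N_p,N_a)$ bring the correct key to the top of the ranking.

Nouraniboosjin and Ganji [1, Corollary 2] answer in three steps. They bound the excess log loss $\varepsilon$ of a predictor whose probabilities are floored at $\tau$. They show that each expected key-score margin drops by at most $2(\sqrt{2\varepsilon}+\rho_{\rm sh})/\tau$, where $\rho_{\rm sh}$ measures distribution shift. Bernstein's inequality then bounds the rank. The second step is expensive. If a trace carries $J$ nats about a pair of AES key bytes, their bound for that pair is trivial unless $\varepsilon<J^2/4000$, even without shift (Remark 1). Their estimate of $\varepsilon$ decays as $N_p^{-1/2}$, so the profiling budget grows as $J^{-4}$.

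Other SCA analyses treat one budget at a time. Rivain [2] and Guilley et al. [3] approximate the success rate of a given distinguisher. De Chérisey et al. [4] and Ito et al. [5] bound the success rate from above, which gives necessary attack budgets. Masure et al. [6] obtain profiling rates of order $1/N_p$, up to logarithms, for information metrics. Wu et al. [7] show experimentally that target traces labeled by their plaintexts can train a useful model.

Hypothesis testing offers the closest general results. For two known distributions, Richter et al. [8] bound the sample size through the Jensen–Shannon divergence. Gutman [9] finds optimal exponents with training data on a fixed alphabet, where model complexity disappears in the limit. Gerber and Polyanskiy [10], Gerber et al. [11], and Kumar et al. [12] determine trade-offs between training and test samples. Their results hold up to constant or logarithmic factors, for particular families that contain the true distributions. To our knowledge, no sharp trade-off was known in terms of the complexity of an arbitrary, possibly misspecified, class.

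**Key-duel formulation.** We compare keys two at a time and call each comparison a *duel*. Pool the two samples in random order. In a duel, each trace has two possible labels, so each key proposes a string of bits. The wrong key proposes the correct string with a random set of positions flipped. Key recovery thus amounts to distinguishing a string from a noisy copy of itself.

**Our approach.** An informative predictor class compresses the correct string. Using hypercontractivity, we build a score whose expectation falls sharply when noise is applied to any compressible string.

Several ingredients have precedents. Posobin and Shen [13] show that noise increases the Kolmogorov complexity of compressible strings, and one of their arguments uses hypercontractivity. Using a global structure on label strings to obtain a guarantee for each string follows the one-inclusion method [14]. Pairwise robust tests and damped scores are familiar from [15, 16].

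**Our contributions.** Table 1 summarizes the bounds.

– We give an efficient ranking rule for a trained predictor. It tolerates every excess log loss $\varepsilon<J$, and this threshold is exact (Theorem 1).

– Our main result bounds guessing entropy and top-$r$ rank for an arbitrary class. It charges the complexity of the class to both samples together (Theorem 2).

– We prove a lower bound for all attacks (Theorem 3) and determine the minimax trace budgets up to a factor $1+o(1)$ (Corollary 1).

## 2 Background

**Notation.** Logarithms are natural. The key space $\mathcal K$ consists of all bit strings of a fixed length, and $M=|\mathcal K|\ge2$. We write $N=N_p+N_a$, $N_-=\min\{N_p,N_a\}$, and $N_+=\max\{N_p,N_a\}$. The standard normal distribution function is $\Phi$.

### 2.1 Side-Channel Model and Key Rank

As in the profiled analysis of [1], the target is $\mathrm{SBox}(P\oplus k^\star)$ for a public input $P$. The S-box is a bijection, so we label a trace $X$ by the S-box input $V$.

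The profiling pairs $(X,V)$ are i.i.d. from $\nu_p$. Independently, the adversary sees attack pairs $(X,P)$ such that the pairs $(X,P\oplus k^\star)$ are i.i.d. from $\nu_a$. Both laws are unknown. Put $\gamma=\mathrm{TV}(\nu_p,\nu_a)$. By the triangle inequality, the shift term of [1] satisfies $\gamma\le\rho_{\rm sh}/2$.

An attack outputs a possibly random ordering of $\mathcal K$. The rank $R$ is the position of $k^\star$, and the guessing entropy is $\mathrm{GE}=\mathbb E R$.

### 2.2 Pairwise Information and Class Complexity

A predictor $q$ assigns probabilities $q(v\mid x)>0$ to the labels. For a key difference $d\ne0$, define

$$Z_{q,d}(x,v)=\log\frac{q(v\mid x)}{q(v\oplus d\mid x)},\qquad \ell_{q,d}(x,v)=\log\frac{2q(v\mid x)}{q(v\mid x)+q(v\oplus d\mid x)}.$$

The *pairwise information* of $q$ is $I_d(q)=\mathbb E_{\nu_p}\ell_{q,d}$. For a class $\mathcal Q$, let $I_d(\mathcal Q)=\sup_{q\in\mathcal Q}I_d(q)$.

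Let $J_d=I_d(\eta)$, where $\eta$ is the true posterior under $\nu_p$. This is the Jensen–Shannon divergence between the laws of $(X,V)$ and $(X,V\oplus d)$. The difference $J_d-I_d(q)$ is the expected Kullback–Leibler divergence between $\eta$ and $q$, conditioned on $X$ and the unordered pair $\{V,V\oplus d\}$. The chain rule gives

$$J_d-I_d(q)\le\mathcal E_{\log}(q):=\mathbb E_{\nu_p}\mathrm{KL}\big(\eta(\cdot\mid X)\,\|\,q(\cdot\mid X)\big).\tag{1}$$

When $\gamma>0$, we assume as in [1] that all predictors satisfy $q\ge\tau$, and we put $B=\log(1/\tau)$. Then $|Z_{q,d}|\le B$, so $\ell_{q,d}$ lies in a subinterval of $[-B,\log2]$ of length $B$. When $\gamma=0$, no floor is needed and $\gamma B$ means zero.

We measure complexity by the minimax log-loss regret of Shtarkov [17] for choosing between two labels:

$$D_N(\mathcal Q)=\max_{d\ne0}\ \sup_{(x_i,v_i)_{i\le N}}\log\Big(2^{-N}\sum_{b\in\{0,1\}^N}\sup_{q\in\mathcal Q}\prod_{i=1}^Ne^{\ell_{q,d}(x_i,v_i\oplus b_id)}\Big).\tag{2}$$

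The two possible values of each factor sum to $2$. Hence $D_N$ is nondecreasing in $N$ and vanishes for a single predictor. For a union of $t$ classes, it exceeds their largest complexity by at most $\log t$. In particular, $D_N(\mathcal Q)\le\log|\mathcal Q|$. For measurability, we assume that $\mathcal Q$ has a countable pointwise dense subset.

### 2.3 Hypercontractivity

Norms and expectations on $\{0,1\}^n$ refer to the uniform measure. For $0<\alpha\le1/2$, let $Tf(b)=\mathbb E_sf(b\oplus s)$, where the bits $s_i$ are independent Bernoulli$(\alpha)$ variables. The hypercontractive inequality [18] states that every real function $f$ satisfies

$$\langle f,Tf\rangle\le\|f\|_{2-2\alpha}^2.\tag{3}$$

## 3 Rank Guarantees for Profiled SCA

We first reduce ranking to duels and treat a fixed predictor. We then construct the attack that learns from both samples.

### 3.1 From Duels to Ranks

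Suppose that every pair of keys has played a duel, with ties broken arbitrarily. The outcomes may contain cycles. The following fact, which goes back to Landau's work on tournament scores [19], shows that cycles cost nothing in guessing entropy.

**Lemma 1 (Ranking a tournament).** *The outcomes can be converted into a random ordering with the following property. If $k^\star$ loses to $k^\star\oplus d$ with probability at most $p_d$, then, for every integer $r\ge1$,*

$$\mathrm{GE}\le1+\sum_{d\ne0}p_d,\qquad\Pr[R>r]\le\frac1r\sum_{d\ne0}p_d.\tag{4}$$

*Proof.* Let $l_k$ count the losses of key $k$. For every real vector $(c_k)$,

$$\sum_kc_kl_k\ge\sum_{\{k,k'\}}\min\{c_k,c_{k'}\}.$$

The total order that sorts keys by decreasing $c_k$ attains the right side. By the separation theorem, $(l_k)$ is a convex combination of loss vectors of total orders. Draw an order from this combination. Every key $k$ then has expected position $1+l_k$. Take expectations over the duels, and apply Markov's inequality to $R-1$. ∎

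### 3.2 Ranking with a Trained Predictor

We will use the inequality

$$\sqrt{1+u^2}\le1+\log\cosh u.\tag{5}$$

Both sides are even and agree at zero. For $u\ge0$, their derivatives satisfy $u/\sqrt{1+u^2}\le\tanh u$, because $u\le\sinh u$.

Given $q$, let $k$ beat $k\oplus d$ when

$$\sum_{i=1}^{N_a}\operatorname{arsinh}\big(\tfrac12Z_{q,d}(X_i,P_i\oplus k)\big)>0.\tag{6}$$

The sum changes sign when the keys are exchanged. Given the predicted probabilities, all duels take $O(M^2N_a)$ operations.

**Theorem 1 (Log-loss transfer to key rank).** *Let $q$ be fixed independently of the attack sample, with $\mathcal E_{\log}(q)\le\varepsilon$. Under rule (6), the bounds (4) hold with*

$$p_d=(1-J_d+\varepsilon+\gamma B)^{N_a}.$$

*Proof.* Put $u=Z_{q,d}(X,V)/2$, so that $\ell_{q,d}=u-\log\cosh u$. By (5),

$$e^{-\operatorname{arsinh}u}=\sqrt{1+u^2}-u\le1-\ell_{q,d}.$$

By independence and Markov's inequality, the sum (6) for $k^\star$ is nonpositive with probability at most $(1-\mathbb E_{\nu_a}\ell_{q,d})^{N_a}$. Finally, $\mathbb E_{\nu_a}\ell_{q,d}\ge I_d(q)-\gamma B$, and (1) applies. ∎

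Any learner can supply $q$. If its guarantee on $\varepsilon$ fails with probability $\delta_p$, the top-$r$ bound increases by $\delta_p$.

**Remark 1 (Tolerated excess loss).** Take $\gamma=0$. The condition $\varepsilon<J_d$ cannot be relaxed. The predictor $\frac12\eta(v\mid x)+\frac12\eta(v\oplus d\mid x)$ has excess loss exactly $J_d$, and it gives $k$ and $k\oplus d$ the same probability on every trace.

To compare with [1], let $(1\pm t)/2$, with $t\ge0$, be the true probabilities of the two labels given $X$ and their unordered pair. Pinsker's inequality gives $J_d\ge\mathbb Et^2/2$. By convexity of $\operatorname{artanh}$, the ideal clipped margin of [1] satisfies

$$\Delta^\star\le\mathbb E\big[t\min\{2\operatorname{artanh}t,B\}\big]\le2B\coth(B/2)\,J_d.$$

Their condition $2\sqrt{2\varepsilon}/\tau<\Delta^\star$, with $\tau<1/256$, therefore forces $\varepsilon<J_d^2/4000$.

### 3.3 Tempering the Predictor Class

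Fix $0<\theta\le1/2$, put $\rho=\theta/(1-\theta)$, and define

$$\phi(x)=(1-\theta\log x)^{-1/\rho},\qquad0<x<2.$$

This choice makes $\phi(e^\ell)^{-\rho}=1-\theta\ell$ affine in $\ell$, so no variance assumption will be needed. We show that applying $\phi$ does not increase complexity. The proof proceeds one coordinate at a time, as in the contraction principle [20].

**Lemma 2 (Tempering).** *Let $\mathcal U\subseteq(0,2)^n$ be nonempty, and write $x_i(0)=x_i$ and $x_i(1)=2-x_i$. Then*

$$\sum_{b\in\{0,1\}^n}\sup_{x\in\mathcal U}\prod_i\phi(x_i(b_i))\le\sum_{b\in\{0,1\}^n}\sup_{x\in\mathcal U}\prod_ix_i(b_i).$$

*Proof.* We have $x\phi'(x)/\phi(x)=(1-\theta)/(1-\theta\log x)\in(0,1)$. Thus $\phi$ increases and $\phi(x)/x$ decreases. We first show that

$$\phi(1+t)+\phi(1-t)\le2\qquad(0\le t<1).\tag{7}$$

Put $a=\log(1+t)$, $c=-\log(1-t)$, and $t=\tanh u$. By (5),

$$(1+c)(1-a)=(1+\log\cosh u)^2-u^2\ge1.$$

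Hence $c-a\ge ac$, and so $(1+\theta c)(1-\theta a)\ge1$. The inequality $\log(y/x)\le(y-x)/\sqrt{xy}$, valid for $y\ge x>0$, gives

$$\log\frac{1+\theta c}{1-\theta a}\le\theta(a+c).$$

Since $\phi'(x)=(1-\theta)(1-\theta\log x)^{-1/\theta}/x$, this says that $\phi'(1+t)\le\phi'(1-t)$. Integration proves (7).

Now remove $\phi$ from one coordinate, holding the other bits fixed. The two suprema for that coordinate may be approached by different elements of $\mathcal U$. After dividing by the remaining factors of the second element, it suffices to prove

$$A\phi(x)+\phi(2-y)\le\max\{Ax,y\}+\max\{A(2-x),2-y\}\tag{8}$$

for $A>0$ and $x,y\in(0,2)$. The right side is at least $2\max\{A,1\}$.

Let $A_1=\phi(y)/\phi(x)$ and $A_2=\phi(2-y)/\phi(2-x)$. By (7), the left side is at most $2$ if $A\le A_1$, and at most $2A$ if $A\ge A_2$.

In the remaining case, $A_1<A<A_2$, which forces $x>y$. Since $\phi(x)/x$ decreases, we have $A_1\ge y/x$ and $A_2\le(2-y)/(2-x)$. The right side of (8) therefore equals $Ax+2-y$ throughout $[A_1,A_2]$. Both sides are affine there, and (8) holds at both endpoints. ∎

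### 3.4 A Score That Decreases Under Noise

Call a function on $\{0,1\}^n$ *even* if complementing all bits leaves it unchanged. Its *edge ratio* is the largest factor by which flipping one bit can change it.

**Lemma 3 (Noise-decreasing score).** *Let $0<\theta\le\alpha\le1/2$, and let $W>0$ be even with $\mathbb EW=1$. There is an even function $S>0$, depending continuously on $W$, such that*

$$TS(b)\le W(b)^{-\rho}S(b)\qquad\text{for every }b.\tag{9}$$

*If $W^\rho$ has edge ratio at most $1+\beta$, then $S$ has edge ratio at most $1+\beta(1-\alpha)/\alpha$.*

*Proof.* The operator $Af=W^{\rho/2}T(W^{\rho/2}f)$ is symmetric and has positive entries. Since $1/(2-2\theta)=1/2+\rho/2$, inequality (3) and Hölder's inequality give

$$\langle f,Af\rangle\le\|W^{\rho/2}f\|_{2-2\theta}^2\le\|W^{\rho/2}\|_{2/\rho}^2\,\|f\|_2^2=\|f\|_2^2.$$

By the Perron–Frobenius theorem, the top eigenvalue $\mu\in(0,1]$ is simple and has a unique positive unit eigenvector $f$. This vector is continuous in $W$. It is even because complementation commutes with $A$. The function $S=W^{\rho/2}f$ satisfies $TS=\mu W^{-\rho}S$, which proves (9).

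Fix a coordinate $i$. Let $\Lambda=\max_bS(b\oplus e_i)/S(b)$ and $a=\alpha/(1-\alpha)\le1$. Applying noise to the other coordinates keeps this ratio at most $\Lambda$. Applying it to coordinate $i$ maps a ratio $r$ to $(r+a)/(1+ar)$, which is nondecreasing in $r$. Since $S=W^\rho TS/\mu$, we obtain

$$\Lambda\le(1+\beta)\frac{\Lambda+a}{1+a\Lambda}.$$

Thus $a(\Lambda^2-1)\le\beta(\Lambda+a)\le\beta(\Lambda+1)$, and $\Lambda\le1+\beta/a$. ∎

### 3.5 The Pooled Attack

Put $w=\lceil\sqrt{2N_-}\rceil$ and choose a real number $m$ with $0<m\le N_--w$. Set

$$n=N-2w,\qquad\alpha=\frac{N_--w}{n},\qquad\theta=\frac mn,\qquad\rho=\frac m{n-m}.$$

Then $0<\theta\le\alpha\le1/2$. The duel between $k$ and $k\oplus d$ has three steps.

1. Draw $s\in\{0,1\}^n$ with independent Bernoulli$(\alpha)$ bits, conditioned on $|\sum_is_i-\alpha n|\le w$. Fill the positions with $s_i=1$ by successive traces from the smaller sample. Fill the others from the other sample. The conditioning ensures that neither sample runs out.

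2. Associate the pair $\{V_i,V_i\oplus d\}$ with a profiling trace, and $\{P_i\oplus k,P_i\oplus k\oplus d\}$ with an attack trace. Let $v_i$ be the lexicographically smaller element. Each of the two keys now proposes a string $b$, under which trace $i$ has label $v_i\oplus b_id$. On profiling traces, both propose the known label.

3. With $\bar b$ denoting the complement of $b$, define
$$F(b)=\sup_{q\in\mathcal Q}\prod_{i=1}^n\phi\big(e^{\ell_{q,d}(X_i,v_i\oplus b_id)}\big),\qquad W(b)=\frac{F(b)+F(\bar b)}{2\,\mathbb EF}.$$
Take $S$ from Lemma 3. The key whose string has the larger value of $S$ wins.

The attack orders the keys by Lemma 1.

**Theorem 2 (End-to-end guarantee).** *Let $D_N(\mathcal Q)\le D$. For all $\nu_p$, $\nu_a$, and $k^\star$, the pooled attack satisfies (4) with*

$$p_d=4\exp\left[-m\left(I_d(\mathcal Q)-3\gamma B-\frac D{n-m}\right)\right].\tag{10}$$

*The probability is over both samples and the randomness of the attack.*

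*Proof.* Consider the duel between $k^\star$ and $k^\star\oplus d$. Fix $q\in\mathcal Q$ with $I_d(q)>-\infty$, and put $g=1-\theta\ell_{q,d}>0$.

*Removing the conditioning.* Without conditioning, $\sum_is_i$ has variance at most $N_-$. By Chebyshev's inequality, the event in Step 1 has probability at least $1/2$. At the cost of a factor $2$, we may therefore assume unlimited samples and an unconditioned $s$. The triples $(s_i,X_i,V_i)$ are then i.i.d., where $V_i$ is the true label.

*The two strings.* In this duel, $v_i$ is the smaller element of $\{V_i,V_i\oplus d\}$ at every position. Hence $S$ and the true string $b$ are functions of $(X_i,V_i)_{i\le n}$ alone. The wrong key flips exactly the attack positions, so it proposes $b\oplus s$ or its complement. Since $S$ is even, the probability of losing is at most

$$\Pr[S(b\oplus s)\ge S(b)]\le\mathbb E\frac{S(b\oplus s)}{S(b)}.$$

Lemma 2 and (2) give $\mathbb EF\le e^D$. Using (9) and $\rho\le1$, we obtain

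$$\frac{TS(b)}{S(b)}\le(2e^D)^\rho F(b)^{-\rho}\le2e^{\rho D}\prod_{i=1}^ng(X_i,V_i).\tag{11}$$

*Equal distributions.* If $\gamma=0$, then $s$ is independent of $(X_i,V_i)_{i\le n}$. Averaging over $s$ replaces $S(b\oplus s)$ by $TS(b)$. By (11), the probability of losing is at most $2e^{\rho D}(1-\theta I_d(q))^n$.

*Distribution shift.* Suppose that $\gamma>0$. Flipping one bit changes one value of $\ell$ by at most $B$, and $1-\theta\ell\ge1-\theta$. Thus $F$, and hence $W$, has edge ratio at most $(1+\rho B)^{1/\rho}$. By Lemma 3, $S$ has edge ratio at most $1+\lambda$, where

$$\lambda=\rho B(1-\alpha)/\alpha,\qquad\alpha\lambda\le\theta B.$$

Write $\nu_p=(1-\gamma)\nu_0+\gamma\nu_p'$ and $\nu_a=(1-\gamma)\nu_0+\gamma\nu_a'$. Generate the data by marking each position independently with probability $\gamma$. Unmarked positions use $\nu_0$, and marked positions use the appropriate primed law.

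Condition on the marks, on all $(X_i,V_i)$, and on the marked bits of $s$. The unmarked bits remain independent Bernoulli$(\alpha)$ variables. Form $s'$ by resampling the marked bits, so that $\mathbb ES(b\oplus s')=TS(b)$. Each changed bit reduces $S$ by a factor of at most $1+\lambda$. Averaging over the resampled bits gives, under this conditioning,

$$\mathbb ES(b\oplus s)\le TS(b)\prod_{i\text{ marked}}c_{s_i},\qquad c_1=\frac{1+\lambda}{1+\alpha\lambda},\quad c_0=\frac{1+\lambda}{1+(1-\alpha)\lambda}.$$

These constants satisfy

$$(1-\alpha)(c_0-1)\le\alpha(c_1-1)\le\frac{\alpha\lambda}{1+\alpha\lambda}\le\frac{\theta B}{1+\theta B}.$$

Let $C_i=c_{s_i}$ at marked positions and $C_i=1$ elsewhere, and remove the conditioning. Since $g\le1+\theta B$, we have $\mathbb E[(C_i-1)g(X_i,V_i)]\le2\gamma\theta B$.

The law of $(X_i,V_i)$ is within total variation $\gamma$ of $\nu_p$, and $g$ has oscillation at most $\theta B$. Therefore

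$$\mathbb E[C_i\,g(X_i,V_i)]\le1-\theta\big(I_d(q)-3\gamma B\big).$$

By (11) and independence across positions, the probability of losing is at most $2e^{\rho D}\exp[-n\theta(I_d(q)-3\gamma B)]$.

In both cases, restore the factor $2$ and substitute $n\theta=m$. The attack does not depend on $q$, so we may take the supremum of $I_d(q)$. ∎

### 3.6 Trace Complexity

Put $I=\min_{d\ne0}I_d(\mathcal Q)-3\gamma B$ and $L'=\log(4(M-1)/\delta)$. Theorem 2 gives $\mathrm{GE}\le1+\delta$ and $\Pr[R>r]\le\delta/r$ whenever

$$\frac{L'}m+\frac D{n-m}\le I.\tag{12}$$

The minimizing $m$ does not depend on $I$, so the adversary need not know the strength of the leakage.

For $I>0$, it suffices that $N_--w\ge2L'/I$ and $N_+-w\ge2D/I$. Either sample may be the smaller one. Thus about $2L'/I$ profiling traces suffice for every class with $D_N=o(N)$, once enough attack traces are available.

### 3.7 Application to the RF-SVC Class

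To cover the Random Forest and Support Vector Classifier (RF-SVC) pipeline of [1], we bound (2) by a Rademacher average. Comparisons of this type are known [21]. We prove the form needed here.

**Lemma 4 (Rademacher bound).** *With independent uniform signs $\sigma_i$,*

$$D_N(\mathcal Q)\le\max_{d\ne0}\sup_{(x_i,v_i)}\mathbb E\sup_{q\in\mathcal Q}\sum_{i=1}^N\sigma_iZ_{q,d}(x_i,v_i).$$

*Proof.* Fix $d$ and the points, and put $u_i=Z_{q,d}(x_i,v_i)/2$. Writing bits as signs $y_i$, the quantity inside the logarithm in (2) is

$$\Sigma=\sum_y\sup_q\prod_i\frac{e^{y_iu_i}}{2\cosh u_i}.$$

Normalize the summands to obtain a law for $y$. Write its successive conditional probabilities as $e^{y_ih_i}/(2\cosh h_i)$, where $h_i$ depends on $y_1,\dots,y_{i-1}$. For every $y$, concavity of $u\mapsto y_iu-\log\cosh u$ gives

$$\log\Sigma\le\sup_q\sum_i(u_i-h_i)\xi_i,\qquad\xi_i=y_i-\tanh h_i.$$

The $\xi_i$ are martingale differences in $[-2,2]$, so $\log\Sigma\le\mathbb E\sup_q\sum_iu_i\xi_i$. Among mean-zero variables in $[-2,2]$, the variable $2\sigma_i$ maximizes the expectation of every convex function. Replace $\xi_N,\dots,\xi_1$ in turn by $2\sigma_N,\dots,2\sigma_1$. ∎

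The class in [1] selects a feature set from $\mathcal J$ and a bandwidth from $\mathcal G$. It uses $M$ score functions of RKHS norm at most $B_{\mathcal H}$, for a kernel bounded by $1$. Suppose that its floored calibration maps are $L_{\rm cal}$-Lipschitz from $\ell_2$ to $\ell_\infty$, and that $\mathcal N_{\rm cal}$ of them form a uniform $\zeta$-cover.

Fix a feature set, a bandwidth, and a cover element. Then $Z_{q,d}(x_i,v_i)$ is within $2\zeta/\tau$ of a $(2L_{\rm cal}/\tau)$-Lipschitz function of the score vector.

The vector-contraction inequality [22] bounds the Rademacher sum of Lipschitz functions by $\sqrt2$ times their Lipschitz constant, times the sum with an independent sign for each score coordinate. The latter sum is at most $MB_{\mathcal H}\sqrt N$. Hence

$$D_N(\mathcal Q)\le\log\big(|\mathcal J||\mathcal G|\mathcal N_{\rm cal}\big)+\frac{2\sqrt2\,L_{\rm cal}MB_{\mathcal H}\sqrt N+2N\zeta}{\tau}.$$

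By (1), $I_d(\mathcal Q)\ge J_d-A_\tau$, where $A_\tau=\inf_{q\in\mathcal Q}\mathcal E_{\log}(q)$ is the approximation error of [1]. The exponent in (10) is therefore positive once

$$J_d>A_\tau+3\gamma B+\frac{D_N(\mathcal Q)}{n-m}.$$

Approximation error and shift enter linearly, with no factor $1/\tau$. The cost of feature selection decays as $1/N$, compared with $N_p^{-1/4}$ in the margin bound of [1].

## 4 Matching Lower Bounds

We now bound all attacks, including randomized attacks with unlimited computation. Throughout this section, $\nu_p=\nu_a$.

### 4.1 Gaussian Leakage at an Unknown Location

The hard instances leak partly at a known location and partly at one of $H$ unknown locations. The proof adapts the classical analysis of orthogonal signals [23], using a change of measure and a truncated second moment.

**Theorem 3 (Lower bound for every attack).** *Fix $N_p,N_a\ge1$, $0<I<1/2$, an integer $H\ge1$, and $c\in\{1,2\}$. Put*

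$$E_c=\max_{0\le m\le N_-}m\left(I-\frac{\log H}{cN-m}\right).$$

*There is a family of Gaussian leakage laws, of size at most $2H$ for $c=1$ and $MH$ for $c=2$, whose posteriors form a class $\mathcal Q$ with $\min_dI_d(\mathcal Q)\ge I(1-2I)$ under each law. For every attack, some law in the family and some key satisfy*

$$\Pr[R>1]\ge\Phi\big(-\sqrt{2E_1}-3\big)\qquad\text{if }c=1,$$

$$\mathrm{GE}\ge1+(M-1)\,\Phi\big(-\sqrt{2E_2}-3\big)\qquad\text{if }c=2.$$

*Proof.* Put $\vartheta=N_-/(cN)$, and split $I=I_0+I_1$ with

$$I_1=\min\left\{I,\frac{\log H}{cN(1-\vartheta)^2}\right\}.$$

This choice gives

$$N_-I_0+\big(\sqrt{cNI_1}-\sqrt{\log H}\big)_+^2\le E_c.\tag{13}$$

Indeed, if $I_1<I$, the left side is the objective defining $E_c$ at $m=N_-$. Otherwise, it is that objective at $m=cN\big(1-\sqrt{\log H/(cNI)}\big)_+\le N_-$.

*Construction.* For $c=1$, let $u(v)=(-1)^{v_1}$, let $G=\{0,e_1\}$, and call the difference $e_1$ *hard*. For $c=2$, let $u(v)\in\mathbb R^M$ be $\sqrt2$ times the indicator vector of $v$, let $G=\mathcal K$, and call every nonzero difference hard. In both cases, $\|u(v)\|^2=c$, and $\|u(v)-u(v\oplus d)\|=2$ for hard $d$.

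The laws are indexed by $(j,g)\in\{1,\dots,H\}\times G$. The label $V$ is uniform. Given $V$, the trace is Gaussian with identity covariance and has blocks $0,\dots,H$. Block $0$ has mean $\sqrt{2I_0}\,u(V\oplus g)$, and block $j$ has mean $\sqrt{2I_1}\,u(V\oplus g)$. The other blocks have mean zero. For $c=1$, append a coordinate of mean $\sqrt{2I}(-1)^{V_i}$ for each label bit $i\ge2$.

The means of any two labels are at distance at least $2\sqrt{2I}$. At distance $2t$, with $\xi$ standard normal, the pairwise information is

$$t^2-\mathbb E\log\cosh(t^2+t\xi)\ge\tfrac12t^2(1-t^2).$$

It is nondecreasing in $t$ by data processing. Hence $J_d\ge I(1-2I)$ for all $d\neq0$.

*Reduction to two keys.* Draw $j$, $g$, and $k^\star$ uniformly, and fix a hard $d$. If $N_a\le N_p$, pair $(g,k)$ with $(g,k\oplus d)$. Otherwise, pair it with $(g\oplus d,k\oplus d)$. The two members give the same law to the larger sample.

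Condition on the pair containing $(g,k^\star)$, on the profiling labels, and on the attack plaintexts. The member of the pair and the index $j$ remain independent and uniform. Let $\mathcal A$ be the event that the attack places $k^\star\oplus d$ before $k^\star$.

*A modified experiment.* Replace the means in block $0$ by their average over the two members. This is a displacement of squared norm $2N_-I_0$. The mean of block $j$, stacked over all traces, has norm $\sqrt{2cNI_1}$. Shrink it to norm

$$a=\min\big\{\sqrt{2cNI_1},\ (\sqrt{2\log H}-2)_+\big\}.$$

By (13) and the triangle inequality, the total displacement has a fixed norm $\Delta\le\sqrt{2E_c}+2$.

If the signal in block $j$ were removed entirely, the data would be independent of the member. The event $\mathcal A$ would then have probability $1/2$. For either member, the likelihood ratio of the modified experiment to this reference experiment is

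$$Y=\frac1H\sum_{j=1}^He^{a\xi_j-a^2/2},$$

where the $\xi_j$ are independent standard normals under the reference law.

If $a=0$, then $Y=1$. Otherwise, let $Y'$ keep only the terms with $\xi_j\le a+2$. Then $\mathbb EY'=\Phi(2)$ and

$$\operatorname{Var}Y'\le H^{-1}e^{a(a+2)-a^2/2}=H^{-1}e^{(a+2)^2/2-2}\le e^{-2}.$$

The total variation distance is therefore

$$\mathbb E(1-Y)_+\le\Phi(-2)+\tfrac12\mathbb E|Y'-\mathbb EY'|\le\Phi(-2)+\frac1{2e}<\frac14.$$

Thus $\mathcal A$ has probability at least $1/4>\Phi(-1)$ in the modified experiment.

*Returning to the true experiment.* Consider the joint law of the member, the index $j$, the traces, and the attack's randomness. Under the modified law, the log-likelihood ratio of the true law is normal with mean $-\Delta^2/2$ and variance $\Delta^2$. The Neyman–Pearson lemma gives

$$\Pr[\mathcal A]\ge\Phi(-1-\Delta)\ge\Phi(-\sqrt{2E_c}-3).$$

Remove the conditioning. For $c=1$, the event $\mathcal A$ implies $R>1$. For $c=2$, sum over $d$. In either case, some $(j,g,k^\star)$ is at least as bad as the average. ∎

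### 4.2 Exact Trace Complexity

For a class $\mathcal Q$, consider the smallest failure probability $\Pr[R>1]$ that an attack can guarantee over all keys and all laws with $\min_dI_d(\mathcal Q)\ge I$. Let $\delta^\star$ be its supremum over trace spaces and classes with $D_N(\mathcal Q)\le D$. With $L=\log(1/\delta)$, define

$$\Psi=\min_{0<m\le N_-}\left(\frac Lm+\frac D{N-m}\right)=\begin{cases}\dfrac L{N_-}+\dfrac D{N_+},&N_-/N_+\le\sqrt{L/D},\\[2ex]\dfrac{(\sqrt L+\sqrt D)^2}N,&\text{otherwise.}\end{cases}$$

**Corollary 1 (Sharp trace budgets).** *For every $\epsilon\in(0,1)$, there is a constant $C$ such that, whenever $0<I\le1/C$, $D\ge C$, and $L\ge C\log M$,*

$$\Psi\le(1-\epsilon)I\ \Longrightarrow\ \delta^\star\le\delta,\qquad\qquad\Psi\ge(1+\epsilon)I\ \Longrightarrow\ \delta^\star>\delta.$$

*Proof.* All $o(1)$ terms below are uniform as $C\to\infty$.

If $\Psi\le I$, then $N_-\ge L/I$, so $t=1-w/N_-=1-o(1)$. Let $m$ attain $\Psi$. Then $tm\le N_--w$, and $n\ge tN$ because $N\ge2N_-$. Also $L'=(1+o(1))L$. The left side of (12) at $tm$ is thus at most $(1+o(1))\Psi$. This proves the first implication.

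For the second, apply Theorem 3 with $c=1$, $H=\lfloor e^D/2\rfloor$, and the smaller root $I'$ of $I'(1-2I')=I$. The resulting class has complexity at most $D$. Moreover, $I'=(1+o(1))I$ and $\log H=(1-o(1))D$. For large $C$ and every $0<m\le N_-$,

$$(1+\epsilon/2)I'\le\frac Lm+\frac{\log H}{N-m}.$$

Hence $E_1\le L/(1+\epsilon/2)$, and $\Phi(-\sqrt{2E_1}-3)>e^{-L}$ once $L$ is large. ∎

In this regime, if $D\ge L$, the smallest total budget is $(1+o(1))(\sqrt D+\sqrt L)^2/I$. It is attained by every split that gives each sample at least a fraction $\sqrt L/(\sqrt D+\sqrt L)$ of the traces.

## 5 Discussion

### 5.1 Role of the Profiling Set

Attack traces reveal how the leakage depends on the label, up to an unknown translation of the labels. Profiling traces fix that translation. Either sample can pay the learning cost of order $D/I$, whereas each must pay the alignment cost of order $L/I$. Restricting an adversary's access to a profiling device may therefore give much less protection than an analysis of training alone suggests.

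### 5.2 Scope of the Bounds

The pooled attack computes eigenvectors of dimension $2^n$. It determines what the traces permit, and finding an efficient attack with the same constants remains open. Theorem 1 applies directly to existing trained models. Both theorems change the ranking rule used in [1], and we report no experiments.

Optimality is minimax over classes of a given complexity. A particular class may need fewer traces. Corollary 1 assumes $\log(1/\delta)\gg\log M$. For larger key spaces, the case $c=2$ of Theorem 3 recovers the factor $M-1$ in guessing entropy, but has $2N$ in place of $N$. We do not claim that the shift term $3\gamma B$ is optimal.

Finally, the proofs use key addition by XOR, under which two keys exchange labels within fixed pairs. Other forms of key addition, and the non-profiled MMD bounds of [1], are not treated here.

## References

1. Nouraniboosjin, S., Ganji, F.: How many traces suffice? PAC guarantees for profiled and non-profiled side-channel analysis. Manuscript
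2. Rivain, M.: On the exact success rate of side channel analysis in the Gaussian model. In: SAC (2008)
3. Guilley, S., Heuser, A., Rioul, O.: A key to success: Success exponents for side-channel distinguishers. In: INDOCRYPT (2015)
4. de Chérisey, E., Guilley, S., Rioul, O., Piantanida, P.: Best information is most successful. IACR TCHES **2019**(2)
5. Ito, A., Ueno, R., Homma, N.: Perceived information revisited II. IACR TCHES **2025**(1), 450–474
6. Masure, L., Cassiers, G., Hendrickx, J., Standaert, F.X.: Information bounds and convergence rates for side-channel security evaluators. IACR TCHES **2023**(3), 522–569
7. Wu, L., Perin, G., Picek, S.: Weakly profiling side-channel analysis. IACR TCHES (2024)
8. Richter, O., Ben-Ari, A., Talpir, T., Schneidman, E.: Sample complexity bounds for the Jensen-Shannon divergence. arXiv:2607.06270 (2026)
9. Gutman, M.: Asymptotically optimal classification for multiple tests with empirically observed statistics. IEEE Trans. Inf. Theory **35**(2) (1989)
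10. Gerber, P.R., Polyanskiy, Y.: Likelihood-free hypothesis testing. arXiv:2211.01126 (2022)
11. Gerber, P.R., Han, Y., Polyanskiy, Y.: Minimax optimal testing by classification. arXiv:2306.11085 (2023)
12. Kumar, G., Pote, Y., Scarlett, J.: Asymmetric likelihood-free hypothesis testing. arXiv:2610.29798 (2026)
13. Posobin, G., Shen, A.: Random noise increases Kolmogorov complexity and Hausdorff dimension. arXiv:1808.04626 (2018)
14. Haussler, D., Littlestone, N., Warmuth, M.K.: Predicting {0,1}-functions on randomly drawn points. Information and Computation **115**(2) (1994)
15. Baraud, Y., Birgé, L., Sart, M.: A new method for estimation and model selection: ρ-estimation. Inventiones Mathematicae **207** (2017)
16. Catoni, O.: Challenging the empirical mean and empirical variance: A deviation study. Ann. Inst. H. Poincaré Probab. Statist. **48**(4) (2012)
17. Shtarkov, Y.M.: Universal sequential coding of single messages. Problems of Information Transmission **23**(3) (1987)
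18. Bonami, A.: Étude des coefficients de Fourier des fonctions de $L^p(G)$. Ann. Inst. Fourier **20**(2) (1970)
19. Landau, H.G.: On dominance relations and the structure of animal societies III. Bull. Math. Biophysics **15** (1953)
20. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
21. Grünwald, P.D., Mehta, N.A.: A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. In: ALT (2019)
22. Maurer, A.: A vector-contraction inequality for Rademacher complexities. In: ALT (2016)
23. Gallager, R.G.: Information Theory and Reliable Communication. Wiley (1968)

**Table 1:** Profiled guarantees without distribution shift. Budgets refer to a class of $e^D$ predictors.

| Quantity | Nouraniboosjin and Ganji [1] | This work |
|---|---|---|
| Tolerated excess log loss | Below $J_d^2/4000$ | Every $\varepsilon<J_d$, an exact threshold |
| Cost of model selection | $N_p$ of order at least $D/J_d^4$ | Order $D/I$, paid by either sample |
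| Profiling budget with many attack traces | Grows with $D$ | $O(\log(M/\delta)/I)$ |
| Lower bound | None | Matching leading constants (Corollary 1) |
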